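\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HNA}{\mathtt{HNA}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Hankel norm approximation with clustered singular values:
error bounds and a cube-root law for the size of the realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glover's Hankel norm approximation (HNA) can return very large matrices when
several Hankel singular values lie within $\epsilon$ of $\sigma_{k+1}$. Yu and
Townsend proposed deleting such a cluster, and proved an error bound that
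involves a resolvent of the output. For every stable balanced system and
$0<\epsilon\le\sigma_{k+1}$, we construct an approximation with at most $k$ stable
poles and $L^\infty$ error at most $\sigma_{k+1}+2\epsilon$, whose state matrix
satisfies $\|\hat A\|\le51\|A\|((k+1)\sigma_{k+1}/\epsilon)^{1/3}$. If the singular
values outside the cluster are at distance $\delta\ge3\epsilon$ from
$\sigma_{k+1}$, we obtain
$\|\hat A\|\le51\|A\|\min\{1+\sigma_{k+1}/\delta,(\sigma_{k+1}/\epsilon)^{1/3}\}$.
For $k\ge1$ and small $\epsilon$ and $\delta$, this is optimal in the worst case up
to the constant. A second algorithm deletes the clustered states of index above
$k$ and has error at most $\sigma_{k+1}+(1+2\|A\|/\rho)\epsilon$, where $\rho$ is
the distance of $A$ to instability. No method that deletes as many states can
improve this coefficient of $\epsilon$ by a constant factor greater than four. All
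results are for exact arithmetic.
\end{abstract}

\section{Introduction}
A reduced model of a linear, time-invariant (LTI) system should be accurate, and
its matrices should be of moderate size so that it can be evaluated without severe
cancellation. Glover's Hankel norm approximation (HNA)~\cite{glover} is as
accurate as possible in the Hankel norm, but its formulas divide by differences of
Hankel singular values. In this paper, we study how much accuracy must be given up
to keep the matrices small.

We consider the system
\begin{equation}\label{eq.lti}
x'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\end{equation}
with $n$ states, $m$ inputs, $p$ outputs, and transfer function
$G(z)=D+C(zI-A)^{-1}B$. It is assumed to be stable and balanced, with Hankel
singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Fix a target rank $0\le k<n$ and a
tolerance $0<\epsilon\le\sigma_{k+1}$. The \emph{cluster} consists of the singular
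values $\sigma_{j_1},\dots,\sigma_{j_2}$ with $|\sigma_j-\sigma_{k+1}|\le\epsilon$.
The \emph{gap} $\delta$ is the distance from $\sigma_{k+1}$ to the other singular
values, with $\delta=\infty$ if there are none. We also set
\begin{equation}\label{eq.kappa}
\rho^{-1}=\sup_{\re z=0}\|(zI-A)^{-1}\|,\qquad \kappa=1+2\|A\|/\rho .
\end{equation}

Yu and Townsend~\cite{yt} introduced a modified HNA algorithm that treats the
cluster as one repeated singular value. Their error bound~\cite[Thm.~4.2]{yt}, in
the form given by its proof, is
\begin{equation}\label{eq.yt}
\|G-\hat G\|_\infty^2\le\sigma_{k+1}^2
+K\big(\rho^{-1}\xi\,(\epsilon+Q_E+Q_U)+\xi^2Q_U+\rho^{-2}\epsilon\big).
\end{equation}
Here, $Q_E$ and $Q_U$ are residuals (see section~\ref{sec.yt}), $K$ is a polynomial
in these residuals and the norms of the data, and $\xi$ is the supremum on the
imaginary axis of a scaled resolvent norm of the \emph{output}. Their theorem on
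the rank~\cite[Thm.~4.1]{yt} needs a pseudospectral hypothesis, and their bound on
the growth of the matrix entries is of order $1/\delta$, which can be of order
$1/\epsilon$. We improve on these results in three ways.
\begin{itemize}
\item \textbf{An absolute error bound with cube-root growth.} Our regularized HNA
algorithm gives at most $k$ stable poles and
$\|G-\hat G\|_\infty\le\sigma_{k+1}+2\epsilon$. The growth factor $\|\hat A\|/\|A\|$
is at most $51((k+1)\sigma_{k+1}/\epsilon)^{1/3}$, and at most
$51\min\{1+\sigma_{k+1}/\delta,(\sigma_{k+1}/\epsilon)^{1/3}\}$ if
$\delta\ge3\epsilon$ (Theorem~\ref{thm.main}). For $k\ge1$, no algorithm has a
smaller exponent than $1/3$ (Theorem~\ref{thm.cuberoot}).
\item \textbf{The cost of deleting the cluster.} The regularized algorithm keeps
all $n$ states until the antistable part of $\hat G$ is discarded. Our lifted HNA
algorithm instead deletes the states $k+1,\dots,j_2$. It always gives exactly $k$
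stable eigenvalues and $\|G-\hat G\|_\infty\le\sigma_{k+1}+\kappa\epsilon$
(Theorem~\ref{thm.lifted}). The coefficient $\kappa$ is optimal in the worst case
up to a factor of four (Theorem~\ref{thm.kappa}).
\item \textbf{A separation from the modified HNA algorithm.} Neither error bound
holds for the algorithm of~\cite{yt}. Its excess $L^\infty$ error need not tend to
zero with $\epsilon$, even when $\kappa$ is bounded and $Q_E=Q_U=0$
(Theorem~\ref{thm.separation}).
\end{itemize}

The regularized algorithm is an instance of the suboptimal
HNA~\cite{antoulas,glover}, whose error and pole count are classical. What is new
is the choice of its free parameter and the resulting bound on $\hat A$. The idea
of choosing a feedthrough term to neutralize a singularity near the optimum is due
to Gahinet~\cite{gahinet}, in the setting of $H^\infty$ control; see
also~\cite{bblmx} for robust controller formulas. Descriptor versions of the
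HNA~\cite{bw,scl} avoid the small divisors altogether. They change only the
representation of the approximation, so any large poles remain. The lifted
algorithm enlarges the Gramians by adding inputs and outputs, a device used by
Kavrano\u{g}lu and Bettayeb~\cite{kb} to characterize optimal $H^\infty$ model
reduction. We combine it with an explicit perturbation that makes any increase of
the singular values admissible.

Section~\ref{sec.prelim} collects background, and section~\ref{sec.alg} presents
the algorithms. We analyze them in section~\ref{sec.analysis}, turn to stable
$H^\infty$ model reduction in section~\ref{sec.hinf}, and choose parameters in
section~\ref{sec.param}. Section~\ref{sec.examples} gives the lower bounds. The
longer proofs are in the appendices.

\section{Preliminaries}\label{sec.prelim}
We write $\|\cdot\|$ for the spectral norm and
$\|F\|_\infty=\sup_{\re z=0}\|F(z)\|$. An eigenvalue is stable if its real part is
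negative.

\subsection{Balanced realizations and the Hankel operator}
A stable system is balanced with Gramian $\Sigma$ if $\Sigma$ is diagonal and
positive definite, and
\begin{equation}\label{eq.lyap}
A\Sigma+\Sigma A^*+BB^*=0,\qquad A^*\Sigma+\Sigma A+C^*C=0.
\end{equation}
The diagonal entries of $\Sigma$ are then the nonzero singular values of the Hankel
operator $(\Gamma_Gf)(t)=\int_0^\infty Ce^{A(t+s)}Bf(s)\,ds$ on $L^2(0,\infty)$. For
$v\in\C^n$, we have
\begin{equation}\label{eq.gram}
\|B^*e^{A^*t}v\|_{L^2}^2=\|Ce^{At}v\|_{L^2}^2=v^*\Sigma v,\qquad
\Gamma_G(B^*e^{A^*t}v)=Ce^{At}\Sigma v .
\end{equation}
If $F$ is proper and rational with no imaginary poles, then $\|F\|_H$ is the norm
of the Hankel operator of its stable part, and $\|F\|_H\le\|F\|_\infty$. Thus each
of our $L^\infty$ bounds also bounds the Hankel error of the stable part of
$\hat G$. The smallest Hankel error at rank $k$ is $\sigma_{k+1}$~\cite{aak,glover}.

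\subsection{Glover's formulas}
Suppose that $\hat\sigma>0$ is not a diagonal entry of $\Sigma$. Put
$\Phi=\Sigma^2-\hat\sigma^2I$, $S=|\Phi|^{-1/2}$, and $J=\operatorname{sign}(\Phi)$.
We write $\HNA(A,B,C,D,\Sigma,\hat\sigma,U)$ for the system
\begin{equation}\label{eq.hna}
\begin{aligned}
\hat A&=JS(\hat\sigma^2A^*+\Sigma A\Sigma-\hat\sigma C^*UB^*)S, &
\hat B&=JS(\Sigma B+\hat\sigma C^*U),\\
\hat C&=(C\Sigma+\hat\sigma UB^*)S, & \hat D&=D-\hat\sigma U,
\end{aligned}
\end{equation}
and $\hat G$ for its transfer function. These are Glover's formulas after the
similarity transformation $S$. When the states are split into two groups, we use
subscripts $1$ and $2$ for the corresponding blocks.

\begin{theorem}[Glover]\label{thm.glover}
Let $(A,B,C,D)$ be stable and balanced with $m=p$ and
$\Sigma=\diag(\Sigma_1,\hat\sigma I_r)$, where $r\ge1$ and $\hat\sigma$ is not a
diagonal entry of $\Sigma_1$. There is a unitary $U$ with $B_2+C_2^*U=0$. For any
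such $U$, the system $\HNA(A_{11},B_1,C_1,D,\Sigma_1,\hat\sigma,U)$ has the
following properties.
\begin{enumerate}
\item[(a)] $\|G-\hat G\|_\infty\le\hat\sigma$.
\item[(b)] $\hat A$ has no imaginary eigenvalues and exactly
$\#\{j:\sigma_j>\hat\sigma\}$ stable ones.
\item[(c)] $\hat AJ\Sigma_1+J\Sigma_1\hat A^*+\hat B\hat B^*=0$ and
$\hat A^*J\Sigma_1+J\Sigma_1\hat A+\hat C^*\hat C=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
A unitary $U$ exists because $B_2B_2^*=C_2^*C_2$ by~\eqref{eq.lyap}. For the rest,
see~\cite[Thm.~6.3]{glover}.
\end{proof}

The suboptimal HNA is the following standard consequence.

\begin{corollary}\label{cor.subopt}
Let $(A,B,C,D)$ be stable and balanced, let $\hat\sigma>0$ differ from every
$\sigma_j$, and let $U\in\C^{p\times m}$ satisfy $\|U\|\le1$. Then
$\HNA(A,B,C,D,\Sigma,\hat\sigma,U)$ satisfies (a), (b), and
\begin{equation}\label{eq.lyapineq}
\hat B\hat B^*\preceq-(\hat AJ\Sigma+J\Sigma\hat A^*),\qquad
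\hat C^*\hat C\preceq-(\hat A^*J\Sigma+J\Sigma\hat A).
\end{equation}
\end{corollary}
\begin{proof}
Make $U$ the leading block of a unitary matrix $U_+$ of size $m+p$, and pad
$B,C,D$ with zeros to match. Append the decoupled scalar system
$(-1/2,\sqrt{\hat\sigma},\sqrt{\hat\sigma},0)$ and apply Theorem~\ref{thm.glover}
with $\diag(U_+,-1)$. The resulting state matrix is $\hat A$, and
$\hat B,\hat C,\hat D$ are the leading blocks of the other three matrices.
\end{proof}

\subsection{The modified HNA algorithm}\label{sec.yt}
Yu and Townsend take the cluster as the second group of states. Up to a similarity
transformation, they return $\HNA(A_{11},B_1,C_1,D,\Sigma_1,\sigma_{k+1},U)$. Their
matrix $U$ comes from a truncated SVD of $C_2$, and is designed to make
$Q_E=\|B_2+C_2^*U\|$ and $Q_U=\|I-UU^*\|$ small.

\section{Two algorithms for clustered singular values}\label{sec.alg}
Both algorithms apply Glover's theorem with its hypotheses satisfied exactly. This
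is why neither needs a pseudospectral condition for the pole count.

\subsection{The regularized HNA algorithm}
In Corollary~\ref{cor.subopt}, every contraction $U$ gives the same error bound. We
use this freedom to make the middle factor of $\hat A$ small on the states where
$S$ is large.

\begin{algo}[Regularized HNA]\label{alg.reg}
The input is a stable balanced system and numbers $0<\eta\le w\le\hat\sigma$ such
that $|\sigma_j-\hat\sigma|\ge\eta$ for all $j$.
\begin{enumerate}
\item Put the states with $|\sigma_j-\hat\sigma|\le w$ in the second group and the
others in the first.
\item Set $\lambda=4\|A\|\sqrt{w/\eta}$ and
\begin{equation}\label{eq.U}
U=-2C_2\Big(B_2B_2^*+C_2^*C_2
+\frac{\lambda}{\hat\sigma}\,|\Sigma_2^2-\hat\sigma^2I|\Big)^{-1}B_2,
\end{equation}
with $U=0$ if the second group is empty.
\item Return $\HNA(A,B,C,D,\Sigma,\hat\sigma,U)$. Its stable part is the reduced
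model.
\end{enumerate}
\end{algo}

The matrix $-C_2^*UB_2^*$ is a regularized harmonic mean of $C_2^*C_2$ and
$B_2B_2^*$ (see~\cite{ad} for the unregularized parallel sum). No numerical rank
decision is needed to form it.

\subsection{The lifted HNA algorithm}
To delete states, we first raise their singular values to a common value. Dividing
$A$ by $\|A\|$ and $B,C$ by $\|A\|^{1/2}$ rescales time and leaves $\Sigma$,
$\kappa$, and all $L^\infty$ errors unchanged. We may therefore assume $\|A\|=1$.
Given a diagonal matrix $\Sigma'\succeq\Sigma$, let
\[
M=(\Sigma'-\Sigma)(\Sigma'+\Sigma)^{-1},\qquad N=(I-M^2)^{1/2},\qquad
W=(\Sigma'-\Sigma^2\Sigma'^{-1})^{1/2}.
\]
Since $\|M\|<1$, we can define
\begin{align*}
A'&=-M+NA(I-MA)^{-1}N, & B_0'&=N(I-AM)^{-1}B,\\
C_0'&=C(I-MA)^{-1}N, & D_0'&=D+C(I-MA)^{-1}MB.
\end{align*}
The \emph{lifted system} has the state matrix $A'$ and
\begin{equation}\label{eq.lift}
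B'=\begin{bmatrix}B_0'&\tfrac1{\sqrt2}(I-A')W\end{bmatrix},\qquad
C'=\begin{bmatrix}C_0'\\ \tfrac1{\sqrt2}W(I-A')\end{bmatrix},\qquad
D'=\begin{bmatrix}D_0'&0\\0&0\end{bmatrix}.
\end{equation}
We pad it with zero inputs or outputs to make it square. We denote the leading
$p\times m$ block of its transfer function by $G_0$. Lemma~\ref{lem.lift} shows that
the lifted system is balanced with Gramian $\Sigma'$.

\begin{algo}[Lifted HNA]\label{alg.lift}
The input is a stable balanced system, $k$, and $0<\epsilon\le\sigma_{k+1}$.
\begin{enumerate}
\item Set $\hat\sigma=\sigma_{k+1}$. Let
$\sigma_j'=\max\{\sigma_j,\hat\sigma+\epsilon/2\}$ for $j\le k$, let
$\sigma_j'=\hat\sigma$ for $k<j\le j_2$, and let $\sigma_j'=\sigma_j$ for $j>j_2$.
\item Rescale time so that $\|A\|=1$ and form the lifted system. Put the states
$k+1,\dots,j_2$ in the second group, and find a unitary $U$ with
$B_2'+(C_2')^*U=0$.
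\item Form $\HNA(A_{11}',B_1',C_1',D',\Sigma_1',\hat\sigma,U)$. Keep its first $m$
inputs and first $p$ outputs, and undo the rescaling.
\end{enumerate}
\end{algo}

\subsection{An example: a first-order system}
Take $A=-1$ and $B=C=\sqrt2$, so that $\sigma_1=1$, and let $\hat\sigma=1+\eta$. Then
$\hat A=(1+\hat\sigma^2+2\hat\sigma U)/(\hat\sigma^2-1)$. For every fixed $U\ne-1$,
including $U=0$, this grows like $1/\eta$. With $w=\eta$, formula~\eqref{eq.U} gives
$U=-1+2\eta+O(\eta^2)$, and $\hat A\to2$ as $\eta\to0$. The difficulty in general is
that a single $U$ must produce this cancellation for many distinct singular values
at once.

\section{Analysis of the two algorithms}\label{sec.analysis}

\subsection{Rank, error, and size for the regularized algorithm}
The key estimate depends on the nearby singular values only through the ratio
$w/\eta$.

\begin{proposition}\label{prop.reg}
In Algorithm~\ref{alg.reg}, let $d>w$ be the distance from $\hat\sigma$ to the
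singular values of the first group, with $d=\infty$ if that group is empty. Then
$\|U\|\le1$, the output satisfies (a) and (b) of Theorem~\ref{thm.glover}, and
\begin{equation}\label{eq.size}
\|\hat A\|\le13\|A\|\Big(1+\frac{\hat\sigma}{d}+\sqrt{\frac w\eta}\Big),\qquad
\max\{\|\hat B\|^2,\|\hat C\|^2\}\le2\sigma_1\|\hat A\|.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app.reg}.
\end{proof}

Choosing the parameters gives our main result.

\begin{theorem}\label{thm.main}
Let $(A,B,C,D)$ be stable and balanced, $0\le k<n$, and $0<\epsilon\le\sigma_{k+1}$.
With the parameters of section~\ref{sec.param}, Algorithm~\ref{alg.reg} returns a
system of order $n$ such that $\hat A$ has no imaginary eigenvalues and at most $k$
stable ones, and
\[
\|G-\hat G\|_H\le\|G-\hat G\|_\infty\le\sigma_{k+1}+2\epsilon .
\]
Moreover, $\max\{\|\hat B\|^2,\|\hat C\|^2\}\le2\sigma_1\|\hat A\|$ and
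\begin{align}
\|\hat A\|&\le51\|A\|\Big(\frac{(k+1)\sigma_{k+1}}{\epsilon}\Big)^{1/3}
&&\text{in all cases,}\label{eq.general}\\
\|\hat A\|&\le51\|A\|\min\Big\{1+\frac{\sigma_{k+1}}{\delta},
\Big(\frac{\sigma_{k+1}}{\epsilon}\Big)^{1/3}\Big\}
&&\text{if }\delta\ge3\epsilon.\label{eq.gapped}
\end{align}
\end{theorem}
\begin{proof}
See section~\ref{sec.param}.
\end{proof}

None of $K$, $\rho$, $\xi$, $Q_E$, and $Q_U$ from~\eqref{eq.yt} appears here. The
theorem also applies to the two-stage method of~\cite{yt}, in which $G$ is an
intermediate approximation of a transfer function $F$. By Weyl's inequality, using
Algorithm~\ref{alg.reg} as the second stage gives
\[
\|F-\hat G\|_H\le\sigma_{k+1}(F)+2\|F-G\|_H+2\epsilon .
\]

\subsection{Rank, error, and size for the lifted algorithm}
We first describe the effect of lifting.

\begin{lemma}\label{lem.lift}
Let $(A,B,C,D)$ be stable and balanced with $\|A\|=1$, and let
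$\Sigma'\succeq\Sigma$ be diagonal. The lifted system is stable and balanced with
Gramian $\Sigma'$, and $\|A'\|\le1$. If $M=\sum_iM_i$ with each $M_i$ diagonal and
nonnegative, then
\begin{equation}\label{eq.lifterror}
\|G-G_0\|_\infty\le2\kappa\sum_i\|M_i^{1/2}\|\,\|M_i^{1/2}\Sigma\|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app.lift}.
\end{proof}

\begin{theorem}\label{thm.lifted}
Let $(A,B,C,D)$ be stable and balanced, $0\le k<n$, $0<\epsilon\le\sigma_{k+1}$, and
$r=j_2-k$. Algorithm~\ref{alg.lift} returns a system of order $n-r$ such that
$\hat A$ has no imaginary eigenvalues and exactly $k$ stable ones, and
\[
\|G-\hat G\|_\infty\le\sigma_{k+1}+\Big(1+\frac{2\|A\|}{\rho}\Big)\epsilon .
\]
Moreover, $\|\hat A\|\le4\|A\|(1+\sigma_{k+1}/d)$ and
$\max\{\|\hat B\|^2,\|\hat C\|^2\}\le3\sigma_1\|\hat A\|$, where $d=\delta$ if
$j_1=k+1$ and $d=\epsilon/2$ otherwise.
\end{theorem}
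\begin{proof}
See Appendix~\ref{app.lift}.
\end{proof}

When $j_1=k+1$, the output has the same order as that of the modified HNA
algorithm. The excess error is now bounded independently of the gap, the size of
the cluster, and $\sigma_1/\sigma_{k+1}$. When $j_1\le k$ and
$2\epsilon\le\sigma_{k+1}$, one can delete the whole cluster by using the target rank
$j_1-1$ and the tolerance $2\epsilon$. The error is then at most
$\sigma_{k+1}+(1+2\kappa)\epsilon$.

\section{Adaptation to model reduction in the $H^\infty$ norm}\label{sec.hinf}
Deleting states matters most when $\hat G$ itself must be stable. Glover's bound for
this problem is the sum of the distinct discarded singular
values~\cite[sect.~9]{glover}. It counts a repeated value once, but jumps as soon as
that value splits. Lifting lets us count a cluster once, at a cost proportional to
its width.

\begin{corollary}
Let $(A,B,C,D)$ be stable and balanced, with $k=0$ or $\sigma_k>\sigma_{k+1}$. Split
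$\sigma_{k+1},\dots,\sigma_n$ into $q$ consecutive groups with maxima
$\hat\sigma_1>\dots>\hat\sigma_q$ and minima $\hat\sigma_i-\epsilon_i$. There is a
stable system of order $k$ with
\[
\|G-\hat G\|_\infty\le\sum_{i=1}^q(\hat\sigma_i+\kappa\epsilon_i).
\]
\end{corollary}
\begin{proof}
Lift each group to its maximum, and let $M_i$ be the part of $M$ on the $i$th group.
By~\eqref{eq.lifterror} and~\eqref{eq.mu}, we have
$\|G-G_0\|_\infty\le\kappa\sum_i\epsilon_i$. Following Glover, apply
Theorem~\ref{thm.glover} to the lifted system at the levels
$\hat\sigma_q,\dots,\hat\sigma_1$ in turn. Each step has $J=I$, so its output is again
stable and balanced, with the remaining singular values unchanged. Take the leading
$p\times m$ block and add the errors.
\end{proof}

\section{Selecting the parameters}\label{sec.param}
We now choose $\hat\sigma$, $\eta$, and $w$, and deduce Theorem~\ref{thm.main} from
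Proposition~\ref{prop.reg}. Every choice below has $\eta\le\epsilon$ and
$\sigma_{k+1}<\hat\sigma\le\sigma_{k+1}+2\epsilon\le3\sigma_{k+1}$, which gives the
error bound and the pole count. If $w=\hat\sigma^{2/3}\eta^{1/3}$, then $d>w$
and~\eqref{eq.size} yield
\begin{equation}\label{eq.balance}
\|\hat A\|/\|A\|\le13\big(1+2(\hat\sigma/\eta)^{1/3}\big)
\le51(\sigma_{k+1}/\eta)^{1/3}.
\end{equation}

Suppose first that $\delta<3\epsilon$, and set $\eta=\epsilon/(k+1)$. The $k+1$ open
intervals of radius $\eta$ centered at $\sigma_{k+1}+(2i+1)\eta$, $0\le i\le k$, are
disjoint and lie above $\sigma_{k+1}$. One of them therefore contains no singular
value. We take its center as $\hat\sigma$, and~\eqref{eq.balance}
gives~\eqref{eq.general}.

Suppose next that $\delta\ge3\epsilon$. Then $\hat\sigma=\sigma_{k+1}+2\epsilon$ and
$\eta=\epsilon$ are admissible, and~\eqref{eq.balance} gives the second term of the
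minimum in~\eqref{eq.gapped}. If we take $w=3\epsilon$ instead, the second group
contains the cluster, so $d\ge\max\{3\epsilon,\delta-2\epsilon\}\ge3\delta/5$. Hence
\[
\frac{\|\hat A\|}{\|A\|}\le13\Big(1+\frac{5\sigma_{k+1}}{3\delta}+\frac23+\sqrt3\Big)
\le45\Big(1+\frac{\sigma_{k+1}}{\delta}\Big).
\]
We use the value of $w$ with the smaller bound. This proves~\eqref{eq.gapped}, which
implies~\eqref{eq.general}, and completes the proof of Theorem~\ref{thm.main}.

\section{Worst-case examples}\label{sec.examples}

\subsection{The cube-root growth is unavoidable}
The first lower bound concerns eigenvalues, so a change of coordinates cannot evade
it.

\begin{theorem}\label{thm.cuberoot}
Let $k\ge1$ and $0<h\le1/4$. There is a real stable balanced system of order $2k$
with $\|A\|\le3/2$, $\sigma_1=\dots=\sigma_k=1+h$, and
$\sigma_{k+1}=\dots=\sigma_{2k}=1$ that has the following property. If a stable system
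of order at most $k$ satisfies $\|G-\hat G\|_H\le1+h^3/8$, then its state matrix has
an eigenvalue of modulus greater than $1/(2h)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.lower}.
\end{proof}

Given $\epsilon\le2^{-10}$ and $3\epsilon\le\delta\le1/4$, take
$h=\max\{\delta,(16\epsilon)^{1/3}\}$. This system has $\sigma_{k+1}=1$ and gap at least
$\delta$. Every approximation with at most $k$ stable poles and Hankel error at most
$1+2\epsilon$ has $\|\hat A\|\ge\frac18\|A\|\min\{\delta^{-1},\epsilon^{-1/3}\}$. This
matches~\eqref{eq.gapped} in both parameters.

\subsection{Deleting the cluster costs a factor of $\kappa$}
In the next family, $r=2$, so Algorithm~\ref{alg.lift} returns a system of order $k$.

\begin{theorem}\label{thm.kappa}
Let $k\ge0$ and $0<\theta\le\pi/2$. There is a family of real stable balanced systems
of order $k+2$, with $\sigma_j=3$ for $j\le k$, $\sigma_{k+1}=1+\epsilon$, and
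$\sigma_{k+2}=1$, such that $\kappa\epsilon\to4\sin\theta$ as $\epsilon\to0$ and
\[
\inf_{\hat G}\|G-\hat G\|_\infty\ge\sigma_{k+1}+\big(\tfrac14-o(1)\big)\kappa\epsilon .
\]
The infimum is over all systems of order at most $k$, stable or not.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.lower}.
\end{proof}

In particular, an absolute constant as in Theorem~\ref{thm.main} is impossible in the
$L^\infty$ norm at order $n-r$.

\subsection{Comparison with the modified HNA algorithm}
Our last example shows that a better analysis of the algorithm of~\cite{yt} could
not give our error bounds.

\begin{theorem}\label{thm.separation}
Fix $L>1$. For small $\epsilon>0$, there are complex stable balanced systems with
$n=3$, $m=p=2$, and singular values $1+L\epsilon$, $1$, $1-\epsilon$, whose matrices
converge to those of a stable system as $\epsilon\to0$, with the following property.
For $k=1$, the matrix $U=-I$ is the only one with $Q_E=0$, it has $Q_U=0$, and the
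modified HNA algorithm with this $U$ gives
\[
\|G-\hat G\|_\infty\ge\sqrt5-o(1),\qquad \|G-\hat G\|_H\ge1+\sqrt\epsilon .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app.sep}.
\end{proof}

The construction in~\cite{yt} returns this $U$ when it truncates no singular value of
$C_2$, which here is the identity. There is no conflict with~\eqref{eq.yt}, because
$\xi$ is unbounded along the family. Since $\kappa$ is bounded, both of our algorithms
have error $1+O(\epsilon)$ in both norms.

\section{Conclusion}
For a stable balanced system and $0<\epsilon\le\sigma_{k+1}$, an excess error of
$2\epsilon$ can be achieved while the state matrix grows by a factor of at most
$51((k+1)\sigma_{k+1}/\epsilon)^{1/3}$. The exponent is optimal for $k\ge1$. If the
clustered states are deleted, the excess error is at most $\kappa\epsilon$, and
asymptotically a quarter of this can be forced. We have not determined whether the
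factor $(k+1)^{1/3}$ is needed when $\delta<3\epsilon$. We have also not analyzed
rounding errors or the conditioning of the extraction of the stable part.

\appendix

\section{Proof of Proposition~\ref{prop.reg}}\label{app.reg}
Dividing $\Sigma,D,\eta,w,d$ by $\hat\sigma$ and $B,C$ by $\sqrt{\hat\sigma}$ changes
neither $U$ nor $\hat A$, so we assume $\hat\sigma=1$. Put $a=\|A\|$, $\chi=1+1/d$, and
$\nu=\sqrt{w/\eta}\ge1$. Then $\lambda=4a\nu$ and $w\le1$. Define
\[
X=S_2C_2^*C_2S_2,\qquad Y=S_2B_2B_2^*S_2,\qquad P=X+Y+\lambda I,
\]
so that $U=-2C_2S_2P^{-1}S_2B_2$. Empty blocks are ignored below.

\emph{The matrix $U$ is a contraction.} The matrix
$V=P^{-1/2}\begin{bmatrix}S_2C_2^*&S_2B_2\end{bmatrix}$ satisfies $VV^*\preceq I$, so
$\|I-2V^*V\|\le1$. The upper right block of $I-2V^*V$ is $U$. Thus $\|U\|\le1$, and
Corollary~\ref{cor.subopt} gives every claim except the bound on $\hat A$. We bound the
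blocks of $\hat A$ separately.

\emph{The first diagonal block.} In the first group, $|\sigma_j^2-1|\ge d$ and
$\sigma_j^2\le|\sigma_j^2-1|+1$. Hence $\|S_1\|^2\le\chi$ and
$\|S_1\Sigma_1\|^2\le\chi$. The leading blocks of~\eqref{eq.lyap} give
$\|S_1B_1\|^2\le2a\chi$ and $\|C_1S_1\|^2\le2a\chi$. Therefore, for any contraction $U$,
\begin{equation}\label{eq.A11}
\|\hat A_{11}\|=\|S_1(A_{11}^*+\Sigma_1A_{11}\Sigma_1-C_1^*UB_1^*)S_1\|\le4a\chi .
\end{equation}

\emph{The second diagonal block.} Let $E=\Sigma_2-I$ and $\Omega=A_{22}-A_{22}^*$. Since
$|\Sigma_2^2-I|=|E|(I+\Sigma_2)$ and $\|\Sigma_2\|\le2$, we have
\[
\|S_2\|\le\eta^{-1/2},\qquad\|S_2E\|\le w^{1/2},\qquad\|S_2^{-1}\|\le\sqrt3,
\qquad\|\Omega\|\le2a .
\]
The trailing blocks of~\eqref{eq.lyap} give
\begin{align}
C_2^*C_2-B_2B_2^*&=\Omega E-E\Omega,\label{eq.id1}\\
A_{22}^*+\Sigma_2A_{22}\Sigma_2+\tfrac12(C_2^*C_2+B_2B_2^*)
&=\tfrac12(\Omega E+E\Omega)+EA_{22}E.\label{eq.id2}
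\end{align}
By~\eqref{eq.id1}, the matrix $Q=X-Y$ has $\|Q\|\le4a\nu=\lambda$. Substituting
$2X=P+(Q-\lambda I)$ and $2Y=P-(Q+\lambda I)$, we find
\[
4XP^{-1}Y=X+Y-\lambda I-(Q-\lambda I)P^{-1}(Q+\lambda I).
\]
As $\|P^{-1}\|\le1/\lambda$, it follows that
$\|2XP^{-1}Y-\frac12(X+Y)\|\le\frac52\lambda=10a\nu$. Now
$-S_2C_2^*UB_2^*S_2=2XP^{-1}Y$, so~\eqref{eq.id2} shows that
\[
J_2\hat A_{22}=S_2\big(\tfrac12(\Omega E+E\Omega)+EA_{22}E\big)S_2
+\big(2XP^{-1}Y-\tfrac12(X+Y)\big).
\]
Consequently, $\|\hat A_{22}\|\le2a\nu+aw+10a\nu\le13a\nu$.

\emph{The off-diagonal blocks.} Because $J\Sigma$ is diagonal, the trailing blocks
of~\eqref{eq.lyapineq} bound both $\|\hat B_2\|^2$ and $\|\hat C_2\|^2$ by
$2\|\Sigma_2\|\|\hat A_{22}\|\le52a\nu$. Substituting~\eqref{eq.lyap}
into~\eqref{eq.hna} gives the two identities
\[
\hat A=-S^{-1}A^*S-\hat B(SB)^*,\qquad J\hat A=-SA^*S^{-1}J-(CS)^*\hat C .
\]
The $(2,1)$ block of the first and the $(1,2)$ block of the second yield
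\[
\max\{\|\hat A_{21}\|,\|\hat A_{12}\|\}\le a\sqrt{3\chi}+\sqrt{52a\nu\cdot2a\chi}
\le12a\sqrt{\nu\chi}.
\]
The $2\times2$ matrix of block norms of $\hat A$ is thus bounded entrywise by
$13a\,uu^T$, where $u=(\sqrt\chi,\sqrt\nu)^T$. Hence $\|\hat A\|\le13a(\chi+\nu)$. \qed

\section{Proofs of Lemma~\ref{lem.lift} and Theorem~\ref{thm.lifted}}\label{app.lift}

\begin{proof}[Proof of Lemma~\ref{lem.lift}]
Given $x\in\C^n$ and $u\in\C^m$, define $y$, $v$, and $x_+$ by
\[
y=Nx+Mv,\qquad v=Ay+Bu,\qquad x_+=-Mx+Nv.
\]
The unique solution has $y=(I-MA)^{-1}(Nx+MBu)$, and so
\begin{equation}\label{eq.feedback}
x_+=A'x+B_0'u,\qquad Cy+Du=C_0'x+D_0'u.
\end{equation}
From $M^2+N^2=I$, we obtain
\begin{equation}\label{eq.rotation}
\|x_+\|^2+\|y\|^2=\|x\|^2+\|v\|^2,\qquad Nx=y-Mv,\qquad Nx_+=v-My.
\end{equation}
Let $T=(\Sigma\Sigma'^{-1})^{1/2}$. Then $T=N^{-1}(I-M)$ and $T^{-1}=N^{-1}(I+M)$, so
\begin{equation}\label{eq.waves}
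y+v=T^{-1}(x+x_+),\qquad y-v=T(x-x_+).
\end{equation}

\emph{Gramians and stability.} Take $u=0$. Then $\|v\|\le\|y\|$,
and~\eqref{eq.rotation} gives $\|A'\|\le1$. Since $T^{-2}\Sigma=\Sigma'$ and
$T^2\Sigma=\Sigma'-W^2$, equations~\eqref{eq.lyap} and~\eqref{eq.waves} give
\begin{equation}\label{eq.energy}
\begin{aligned}
-2\|Cy\|^2=4\re y^*\Sigma v&=(y+v)^*\Sigma(y+v)-(y-v)^*\Sigma(y-v)\\
&=4\re x^*\Sigma'x_++\|W(x-x_+)\|^2 .
\end{aligned}
\end{equation}
By~\eqref{eq.lift} and~\eqref{eq.feedback}, this says that
$(A')^*\Sigma'+\Sigma'A'+(C')^*C'=0$. Replacing $(A,B,C)$ by $(A^*,C^*,B^*)$ replaces
$(A',B',C')$ by $((A')^*,(C')^*,(B')^*)$, which gives the other Lyapunov equation.

Suppose that $A'x=\zeta x$ with $x\ne0$ and $\re\zeta\ge0$. Then~\eqref{eq.energy}
forces $\re\zeta=0$ and $(1-\zeta)Wx=0$. Thus $Wx=0$, and so $Tx=x$.
By~\eqref{eq.waves}, $y=x$ and $Ax=v=\zeta x$, which contradicts the stability of $A$.

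\emph{The error.} We use the standard fact that $H=A+A^*\preceq0$. Indeed,
$H\Sigma+\Sigma H\preceq0$ by~\eqref{eq.lyap}, and testing this on an eigenvector of $H$
shows that its eigenvalue is nonpositive. Fix $z$ with $\re z=0$, and set
\[
R=(zI-A)^{-1},\qquad Z=(1-z^2)R+zI=(I-A^2)R-A .
\]
Then $\|Z\|\le\kappa$ and $Z+Z^*=-(1+|z|^2)R^*HR\succeq0$.

Given $u$, take $x=(zI-A')^{-1}B_0'u$, so that $x_+=zx$ and $G_0(z)u=Cy+Du$. Put
$f=v-zy$. Then $y=R(Bu-f)$, and~\eqref{eq.rotation} gives $f=M(y-zv)$. Also,
\[
y-zv=(1-z^2)y-zf=(1-z^2)RBu-Zf .
\]
The vector $g=M^{1/2}(y-zv)$ therefore satisfies
\[
(I+M^{1/2}ZM^{1/2})g=(1+|z|^2)M^{1/2}RBu,\qquad (G(z)-G_0(z))u=CRM^{1/2}g .
\]
The Hermitian part of $I+M^{1/2}ZM^{1/2}$ is at least $I$, so its inverse is a
contraction. Hence
\begin{equation}\label{eq.pointwise}
\|G(z)-G_0(z)\|\le(1+|z|^2)\|CRM^{1/2}\|\,\|M^{1/2}RB\|.
\end{equation}
By~\eqref{eq.lyap}, $(1+|z|^2)R^*C^*CR=\Sigma Z+Z^*\Sigma$. Thus
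\[
(1+|z|^2)\|CRM^{1/2}\|^2\le(1+|z|^2)\sum_i\|CRM_i^{1/2}\|^2
\le2\kappa\sum_i\|M_i^{1/2}\|\,\|M_i^{1/2}\Sigma\|.
\]
The identity $(1+|z|^2)RBB^*R^*=Z\Sigma+\Sigma Z^*$ gives the same bound for
$M^{1/2}RB$. Inserting both bounds into~\eqref{eq.pointwise}
proves~\eqref{eq.lifterror}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lifted}]
Normalize so that $\|A\|=1$ and $\hat\sigma=1$, and hence $\epsilon\le1$. Let $\mu_j$
be the diagonal entries of $M$. If $\sigma_j=1-e$ is raised to $1$, where
$0\le e\le\epsilon$, then $\sigma_j\le(2-e)/2$ and
\[
\mu_j=\frac{e}{2-e}\le\frac{\epsilon}{2-\epsilon},\qquad
\mu_j\sigma_j^2\le\frac{e(2-e)}4\le\frac{\epsilon(2-\epsilon)}4 .
\]
If $\sigma_j=1+e$ is raised to $1+\epsilon/2$, where $0\le e\le\epsilon/2$, then
$\mu_j\le\mu_j\sigma_j^2\le(\epsilon/2-e)(1+e)/2\le\epsilon/4$, so the same two upper
bounds hold. All other $\mu_j$ vanish. Therefore,
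\begin{equation}\label{eq.mu}
\|M^{1/2}\|\,\|M^{1/2}\Sigma\|\le\epsilon/2,
\end{equation}
and this inequality is unaffected by the normalization of $\hat\sigma$.
Lemma~\ref{lem.lift} now gives $\|G-G_0\|_\infty\le\kappa\epsilon$.

Exactly $k$ entries of $\Sigma'$ exceed $\hat\sigma$, and exactly $r$ equal it.
Theorem~\ref{thm.glover}, applied to the lifted system, gives the eigenvalue count.
Restricting to the leading block gives $\|G_0-\hat G\|_\infty\le\hat\sigma$, which proves
the error bound. The entries of $\Sigma_1'$ are at distance at least $d$ from
$\hat\sigma$, and $\|A'\|\le1$. The bound on $\hat A$ is thus~\eqref{eq.A11} for the
lifted system. The bounds on $\hat B$ and $\hat C$ follow from
Theorem~\ref{thm.glover}(c) and $\|\Sigma'\|\le\frac32\sigma_1$.
\end{proof}

\section{Proofs of Theorems~\ref{thm.cuberoot} and~\ref{thm.kappa}}\label{app.lower}
Both proofs use a second-order system in balanced canonical form (cf.~\cite{ober}). For
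$b_1,b_2>0$, put $s=1+b_1b_2$, $a_1=b_1^2/(2s)$, $a_2=b_2^2/2$, and
\[
A_g=\begin{bmatrix}-a_1&1\\-1&-a_2\end{bmatrix},\qquad
B_g=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad
C_g=\begin{bmatrix}b_1&-b_2\end{bmatrix}.
\]
This system is stable and satisfies~\eqref{eq.lyap} with Gramian $\diag(s,1)$. Its
transfer function is
\begin{equation}\label{eq.g}
g(z)=\frac{b_1^2(z+a_2)-b_2^2(z+a_1)+2b_1b_2}{(z+a_1)(z+a_2)+1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.cuberoot}]
Take $b_1=1$, $b_2=h$, and $(A,B,C)=(A_g\otimes I_k,B_g\otimes I_k,C_g\otimes I_k)$. Then
$s=1+h$, $a_1\le1/2$, $a_2\le h$, and $\|A\|\le3/2$. Consider a stable system
$(\hat A,\hat B,\hat C)$ of order at most $k$ whose eigenvalues have modulus at most
$1/(2h)$. We show that its Hankel error exceeds $1+h^3/8$.

The matrix
$X=\begin{bmatrix}X_1&X_2\end{bmatrix}=\int_0^\infty e^{\hat At}\hat BB^*e^{A^*t}\,dt$
satisfies $\hat AX+XA^*+\hat BB^*=0$. Multiplying on the right by $(h,-1)^T\otimes I_k$
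removes the last term and leaves
\[
X_1=FX_2,\qquad F=\big(h\hat A+(1-a_1h)I\big)^{-1}\big(\hat A-(h+a_2)I\big).
\]
Each eigenvalue $\zeta$ of $\hat A$ has $|h\zeta+1-a_1h|\ge3/8$ and
$|\zeta-h-a_2|\le3/(4h)$. So $F$ is well defined, with spectral radius at most $2/h$.

If $X_2$ has a nontrivial kernel, let $v_1$ be a unit vector in it and set $\mu=0$.
Otherwise, $X_2$ is square and invertible, and we let $v_1$ be a unit eigenvector of
$X_2^{-1}FX_2$ with eigenvalue $\mu$. In both cases, $|\mu|\le2/h$ and the vector
$v=(v_1,-\mu v_1)$ satisfies $Xv=0$. For $f=B^*e^{A^*t}v$, we have
$\Gamma_{\hat G}f=\hat Ce^{\hat At}Xv=0$. By~\eqref{eq.gram},
\[
\|G-\hat G\|_H^2\ge\frac{\|\Gamma_Gf\|^2}{\|f\|^2}=\frac{s^3+|\mu|^2}{s+|\mu|^2}
\ge1+\frac{2h}{1+4/h^2}\ge1+\frac{2h^3}5>\Big(1+\frac{h^3}8\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.kappa}]
Take $b_1=2\sqrt c\cos(\theta/2)$ and $b_2=2\sqrt c\sin(\theta/2)$ with $c\to0$, so that
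$\epsilon=b_1b_2=2c\sin\theta$. Let $G=\diag(6(z+1)^{-1}I_k,\,g)$, where the first block
has the balanced realization $(-I_k,\sqrt6I_k,\sqrt6I_k)$ with Gramian $3I_k$.

The eigenvalues of $A_g$ are $-c\pm i+O(c^2)$. Since $A_g$ converges to a normal matrix
with distinct eigenvalues, it has an eigenvector matrix whose condition number tends to
$1$. Hence $\rho/c\to1$ and $\|A\|\to1$, which gives $\kappa\epsilon\to4\sin\theta$.

Let $z=i(1+cx)$ with $x=\tan(\pi/4-\theta/2)$. By~\eqref{eq.g},
\[
g(z)=\frac{4ic\,e^{-i\theta}+O(c^2)}{2ic(1+ix)+O(c^2)}\longrightarrow
\frac{2e^{-i\theta}}{1+ix}=e^{-i\theta}-i .
\]
As $G$ is real, $k$ singular values of $G(z)-G(\bar z)$ tend to $6$, and the last tends to
$2(1+\sin\theta)$. If $\hat G$ has order at most $k$ and finite error, then
$\hat G(z)-\hat G(\bar z)$ has rank at most $k$. The Eckart--Young theorem gives
$2\|G-\hat G\|_\infty\ge2(1+\sin\theta)-o(1)$, uniformly in $\hat G$. The claim follows
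because $\sigma_{k+1}\to1$.
\end{proof}

\section{Proof of Theorem~\ref{thm.separation}}\label{app.sep}
Put $\delta=L\epsilon$, $s_1=1+\delta$, $s_2=1-\epsilon$, $c=e^{i\delta}$,
$\beta=1/(L+1)$, and $\mathbf 1=(1,1)^T$. Let $g$ be the transfer function of
\[
A_g=\begin{bmatrix}-\dfrac1{2s_1}+i\beta&\dfrac{s_2-s_1\bar c}{s_1^2-s_2^2}\\[3mm]
\dfrac{s_2c-s_1}{s_1^2-s_2^2}&-\dfrac1{2s_2}\end{bmatrix},\qquad
B_g=\mathbf 1,\qquad C_g=\begin{bmatrix}c&1\end{bmatrix},\qquad D_g=-1 .
\]
These matrices satisfy~\eqref{eq.lyap} with Gramian $\diag(s_1,s_2)$. As $\epsilon\to0$,
\[
A_g\to A_0=-\frac12\mathbf 1\mathbf 1^T
+\frac i2\begin{bmatrix}2\beta&1-\beta\\1-\beta&0\end{bmatrix}.
\]
We have $A_0+A_0^*=-\mathbf 1\mathbf 1^T$, and $(1,-1)^T$ is not an eigenvector of $A_0$.
Hence $A_0$ is stable, and so is $A_g$ for small $\epsilon$. With $\omega_0=\beta-1/2$ and
$q=2i/\beta$, direct multiplication and $A_0^T=A_0$ give
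\begin{equation}\label{eq.limit}
(i\omega_0I-A_0)^{-1}\mathbf 1=q\,(1,-1)^T,\qquad
\mathbf 1^T(i\omega_0I-A_0)^{-1}=q\,(1,-1).
\end{equation}

Let $G$ be the direct sum of $g$ and the system $(-1/2,1,1,-1)$, whose singular value is
$1$. The cluster is $\{1,1-\epsilon\}$, and $B_2=C_2=I$ when its states are ordered by
channel. This proves the claims about $U=-I$. By~\eqref{eq.hna}, the output is
$\hat G=\diag(\hat g,0)$, where $\hat g(z)=2s_1\tau\zeta/(z+\tau-i\omega)$ and
\[
\tau=\frac{|s_1-c|^2}{2s_1(s_1^2-1)}\sim\frac\delta2,\qquad
\omega=\beta-\frac{\sin\delta}{s_1^2-1}\to\omega_0,\qquad
\zeta=c\,\frac{s_1-\bar c}{s_1-c}\to i,\qquad|\zeta|=1 .
\]
Thus $\hat g(i\omega)\to2i$, while $g(i\omega)\to-1$ by~\eqref{eq.limit}. This proves the
$L^\infty$ bound.

For the Hankel error, let $\Gamma=\Gamma_g-\Gamma_{\hat g}$ and let
$\psi(t)=\sqrt{2\tau}\,e^{(-\tau+i\omega)t}$, which is a unit vector. Inner products are
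linear in the first argument, and $e_1=(1,0)^T$. Set
\[
f_1=B_g^*e^{A_g^*t}e_1,\qquad f_2=\bar\psi,\qquad y=((\tau+i\omega)I-A_g)^{-1}B_g .
\]
Since $\Gamma_{\hat g}f=s_1\zeta\langle f,f_2\rangle\psi$, we have
\[
\Gamma f_1=s_1C_ge^{A_gt}e_1-s_1\zeta\langle f_1,f_2\rangle\psi,\qquad
\Gamma f_2=\sqrt{2\tau}\,C_ge^{A_gt}y-s_1\zeta\psi .
\]
Integration gives $\langle f_1,f_2\rangle=\sqrt{2\tau}\,\bar y_1$ and
$\langle C_ge^{A_gt}v,\psi\rangle=\sqrt{2\tau}\,C_g((\tau+i\omega)I-A_g)^{-1}v$. Together
with~\eqref{eq.gram} and~\eqref{eq.limit}, these formulas show that $\|f_j\|^2$ and
$\|\Gamma f_j\|^2$ are $1+O(\epsilon)$ for $j=1,2$, and that
\[
\langle f_1,f_2\rangle=\sqrt{2\tau}\,(\bar q+o(1)),\qquad
\langle\Gamma f_1,\Gamma f_2\rangle=\sqrt{2\tau}\,(2\bar q+iq+o(1)).
\]
The difference of the last two quantities has modulus $(2\sqrt2/\beta+o(1))\sqrt\delta$.
For a suitable phase $\varphi$, the function $f=f_1+e^{i\varphi}f_2$ therefore satisfies
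$\|f\|^2\to2$ and
\[
\|\Gamma f\|^2-\|f\|^2=(4\sqrt2/\beta+o(1))\sqrt\delta .
\]
Hence $\|\Gamma\|\ge1+(\sqrt2/\beta-o(1))\sqrt\delta\ge1+\sqrt\epsilon$ for small
$\epsilon$. \qed

\begin{thebibliography}{99}
\bibitem{aak} V.~M. Adamyan, D.~Z. Arov, and M.~G. Krein, Analytic properties of Schmidt
pairs for a Hankel operator and the generalized Schur--Takagi problem, \emph{Math. USSR
Sb.}, 15 (1971), pp.~31--73.
\bibitem{ad} W.~N. Anderson and R.~J. Duffin, Series and parallel addition of matrices,
\emph{J. Math. Anal. Appl.}, 26 (1969), pp.~576--594.
\bibitem{antoulas} A.~C. Antoulas, \emph{Approximation of Large-Scale Dynamical Systems},
SIAM, 2005.
\bibitem{bblmx} P.~Benner, R.~Byers, P.~Losse, V.~Mehrmann, and H.~Xu, Robust formulas for
optimal $H_\infty$ controllers, \emph{Automatica}, 47 (2011).
\bibitem{bw} P.~Benner and S.~W.~R. Werner, Hankel-norm approximation of large-scale
descriptor systems, arXiv:1612.06205.
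\bibitem{gahinet} P.~Gahinet, Reliable computation of $H_\infty$ central controllers near
the optimum, in \emph{Proc. American Control Conference}, 1992.
\bibitem{glover} K.~Glover, All optimal Hankel-norm approximations of linear multivariable
systems and their $L^\infty$-error bounds, \emph{Internat. J. Control}, 39 (1984),
pp.~1115--1193.
\bibitem{kb} D.~Kavrano\u{g}lu and M.~Bettayeb, Characterization of the solution to the
optimal $H_\infty$ model reduction problem, \emph{Systems Control Lett.}, 20 (1993),
pp.~99--107.
\bibitem{ober} R.~J. Ober, Balanced realizations: canonical form, parametrization, model
reduction, \emph{Internat. J. Control}, 46 (1987), pp.~643--670.
\bibitem{scl} M.~G. Safonov, R.~Y. Chiang, and D.~J.~N. Limebeer, Optimal Hankel model
reduction for nonminimal systems, \emph{IEEE Trans. Automat. Control}, 35 (1990),
pp.~496--502.
\bibitem{yt} A.~Yu and A.~Townsend, Leveraging the Hankel norm approximation and block-AAA
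algorithms in reduced order modeling, arXiv:2304.03813, 2023.
\end{thebibliography}
\end{document}
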